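# When does lower semicontinuity imply the Aubin property? A dichotomy for finite linear inequality systems under structured perturbations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Variational analysis; Lipschitz lower semicontinuity; Aubin property; Lipschitz modulus; Structured perturbations; Computational complexity

**Abstract.** We study finite linear inequality systems perturbed through finitely many independent blocks, each ranging over a fixed linear space $\mathcal B$ of matrices. We determine all spaces $\mathcal B$ for which Lipschitz lower semicontinuity-star of the feasible set mapping always implies the Aubin property. They are characterized by an algebraic condition that we call splitting. If $\mathcal B$ splits, plain lower semicontinuity at a consistent nominal system is equivalent to the Aubin property, to a uniform error bound and to a constant rank condition. When these hold, the Lipschitz modulus and the two lower Lipschitz moduli are given by one point-based formula. If $\mathcal B$ does not split, both the implication and the equality of moduli fail, already with two blocks. For data in a suitable fixed number field, the Aubin property is decidable in polynomial time in the first case and coNP-hard in the second. Finally, we exhibit a splitting space for which Lipschitz lower semicontinuity without the star is coNP-hard.

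## 1. Introduction

This article deals with the stability of finite systems of the form

$$Ax+U\Delta(Vx+c)\le b,\qquad \Delta\in\mathcal B, \tag{1}$$

in the unknown $x\in\mathbb R^n$. The matrices $A,U,V$ and the vectors $b,c$ are fixed. The parameter $\Delta$ varies near $0$ in a nonzero linear subspace $\mathcal B\subset\mathbb R^{m\times p}$, called the *structure* of the system. We write $\mathcal F(\Delta)$ for the solution set and use a prime for transposition. Every finite linear system with coefficients depending affinely on parameters has this form, which is borrowed from robust control [10]. It allows for exact coefficients, for equations, and for parameters shared by several coefficients.

Cánovas, Gisbert, Henrion and Parra [6] compared the Aubin property, Lipschitz lower semicontinuity (Lipschitz-lsc) and an intermediate property, Lipschitz-lsc\*. They treated full, right-hand side and left-hand side perturbations. For finite systems they found, in all three settings, that Lipschitz-lsc\* is equivalent to the Aubin property, with the same modulus. This extends a phenomenon observed by Klatte and Kummer [14]: an estimate at the nominal parameter alone forces an estimate for all pairs of nearby parameters. We ask which structures produce this phenomenon.

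Under arbitrary perturbations, stability is characterized by Robinson's regularity condition [20]. Under structured ones that condition is no longer necessary. Sufficient conditions of constant rank type go back to Dantzig, Folkman and Shapiro [9] and Daniel [8]; see [22] for a review and [2,17] for nonlinear versions. First- and second-order conditions for general parameterizations are given in [11]. Peña [19] and Lewis [15] computed block-structured distances to ill-posedness, where well-posedness still refers to arbitrary right-hand sides. On the negative side, local feasibility is NP-hard for coefficients that are polynomials in two parameters [5]; see also [4]. To our knowledge, the boundary between well-behaved and badly behaved structures has not been located.

We say that $\mathcal B$ *splits* if, for all $y\in\mathbb R^m$ and $z\in\mathbb R^p$,

$$y'\mathcal Bz=\{0\}\quad\Longrightarrow\quad \mathcal B=\{\Delta\in\mathcal B\mid y'\Delta=0\}+\{\Delta\in\mathcal B\mid \Delta z=0\}. \tag{2}$$

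Let $\mathcal B^N$ be the space of block diagonal matrices with $N$ independent blocks from $\mathcal B$. A *system over* $\mathcal B$ is a system (1) with structure $\mathcal B^N$ for some $N$. Our main result (Corollary 2) is the equivalence of the following statements:

- $\mathcal B$ splits;
- for all systems over $\mathcal B$, Lipschitz-lsc\* implies the Aubin property;
- for all systems over $\mathcal B$ with the Aubin property, the three moduli coincide.

For splitting structures we prove more (Theorem 1). Lower semicontinuity without any rate already implies the Aubin property, and the classical constant rank condition becomes necessary. Condition (2) also separates polynomial time from coNP-hardness (Theorem 3), in the manner of Schaefer's dichotomy for satisfiability [21]. The star is essential here: Section 6 gives a splitting structure for which Lipschitz-lsc is coNP-hard.

The subspace criterion in Theorem 1 is modelled on the singularity witnesses of Lovász [16], and we test it by the Wong sequence technique of [13]. Those works show that such witnesses exist for spaces spanned by rank-one matrices. Our main new tool is Lemma 4, which derives the required identities from a one-sided inequality and uses only (2).

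## 2. Basic notions, examples and preparatory results

### 2.1. Stability properties and moduli

The spaces $\mathbb R^n$ and $\mathcal B$ carry arbitrary norms, $\|\cdot\|_*$ is the dual norm on $\mathbb R^n$, and $d(x,\emptyset)=\infty$. The mapping $\mathcal F$ is *lower semicontinuous* (lsc) at $(0,x)$ if $d(x,\mathcal F(\Delta))\to0$ as $\Delta\to0$. For $\bar x\in\mathcal F(0)$, following [6], put

$$\operatorname{lip}\mathcal F(0,\bar x)=\limsup_{\substack{(\Delta^1,\Delta^2,x)\to(0,0,\bar x)\\ \Delta^1\ne\Delta^2,\ x\in\mathcal F(\Delta^1)}}\frac{d(x,\mathcal F(\Delta^2))}{\|\Delta^1-\Delta^2\|}.$$

Fixing $\Delta^1=0$ defines $\operatorname{liplsc}^*\mathcal F(0,\bar x)$. Fixing also $x=\bar x$ defines $\operatorname{liplsc}\mathcal F(0,\bar x)$. Finiteness of these numbers means, respectively, the *Aubin property*, *Lipschitz-lsc\** and *Lipschitz-lsc* at $(0,\bar x)$. Clearly,

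$$\operatorname{liplsc}\mathcal F(0,\bar x)\le\operatorname{liplsc}^*\mathcal F(0,\bar x)\le\operatorname{lip}\mathcal F(0,\bar x). \tag{3}$$

System (1) has a *uniform error bound* at $(0,\bar x)$, called Robinson stability in [11], if there is a constant $C$ with

$$d(x,\mathcal F(\Delta))\le C\,\big\|[Ax+U\Delta(Vx+c)-b]_+\big\|_\infty$$

for all $(\Delta,x)$ near $(0,\bar x)$. Applying this with $\Delta=\Delta^2$ and $x\in\mathcal F(\Delta^1)$ shows that it implies the Aubin property.

### 2.2. Splitting structures

**Lemma 1.** *The space $\mathcal B$ fails to split if and only if there are vectors $y_1,y_2,z_1,z_2$ and linear forms $\beta\ne0$ and $\gamma$ on $\mathcal B$ such that*

$$\begin{pmatrix}y_1'\Delta z_1&y_1'\Delta z_2\\ y_2'\Delta z_1&y_2'\Delta z_2\end{pmatrix}=\begin{pmatrix}\beta(\Delta)&0\\ \gamma(\Delta)&\beta(\Delta)\end{pmatrix}\qquad\forall\Delta\in\mathcal B. \tag{4}$$

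**Proof.** Write $(y_1,z_2)$ for the pair $(y,z)$ in (2). The annihilators of the two summands in (2) consist of the forms $\Delta\mapsto y_1'\Delta z_1$, $z_1\in\mathbb R^p$, and $\Delta\mapsto y_2'\Delta z_2$, $y_2\in\mathbb R^m$, respectively. The sum differs from $\mathcal B$ exactly when these annihilators share a nonzero form $\beta$. □

**Lemma 2.** *The space $\mathcal B$ splits in each of the following cases:*

1. *$\mathcal B=\sum_iU_i\mathcal B_iV_i$ for fixed matrices $U_i,V_i$ and splitting spaces $\mathcal B_i$;*
2. *$\mathcal B$ is spanned by rank-one matrices;*
3. *$\mathcal Bz=\mathbb R^m$ for all $z\neq0$;*
4. *$\mathcal B$ lies in a splitting space $\mathcal B_0$, and every matrix of rank at most two that is orthogonal to $\mathcal B$ in the trace inner product is orthogonal to $\mathcal B_0$.*

**Proof.** Suppose that (4) holds. In case 1, the form $\beta$ is nonzero on some summand, which yields (4) for the corresponding $\mathcal B_i$. In case 2, $\beta(\Delta)\ne0$ for some $\Delta$ of rank one, although (4) then has rank two. In case 3, $\beta\neq0$ forces $y_1\ne0$ and $z_2\ne0$, contradicting $y_1'\mathcal Bz_2=\{0\}$. In case 4, the matrices $y_1z_2'$ and $y_1z_1'-y_2z_2'$ are orthogonal to $\mathcal B$, so (4) extends to $\mathcal B_0$. □

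In particular, $\mathcal B^N$ splits whenever $\mathcal B$ does.

**Example 1.** Case 2 covers the three settings of [6] for finite systems. It also covers all sparsity patterns and the spaces of symmetric, Hankel and Toeplitz matrices. The multiples of one matrix of rank at least two do not split. Neither do the skew-symmetric matrices: take $y_1=z_2=e_1$ and $z_1=-y_2=e_2$.

**Example 2.** Let $\mathcal T$ be the space of all matrices

$$\begin{pmatrix}\alpha&0&0\\ *&\beta&0\\ *&\gamma&\alpha+\beta\end{pmatrix}, \tag{5}$$

where the starred entries are arbitrary. Its rank-one elements have zero diagonal, so they do not span it. A matrix orthogonal to $\mathcal T$ is upper triangular with diagonal $(t,t,-t)$, and if its rank is at most two, then $t=0$. Hence $\mathcal T$ splits by case 4, with $\mathcal B_0$ the lower triangular matrices.

### 2.3. Preparatory results

Fix $\bar x\in\mathcal F(0)$ and put $\bar z:=V\bar x+c$. Let $I$ be the set of inequalities of $Ax\le b$ that are active at $\bar x$. Let $J\subset I$ be the set of those active on all of $\mathcal F(0)$. Subscripts $I$ and $J$ select rows. If $J=\emptyset$, then $\ker A_J=\mathbb R^n$ and conditions on these rows are void.

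As is well known, $\operatorname{aff}\mathcal F(0)=\bar x+\ker A_J$, and relative interior points of $\mathcal F(0)$ satisfy all inequalities outside $J$ strictly. Fix such a point $x^\circ$. There is also a vector

$$\lambda^\circ\in\mathbb R^J,\qquad \lambda^\circ>0,\qquad A_J'\lambda^\circ=0. \tag{6}$$

Otherwise Stiemke's alternative would give $h$ with $0\neq A_Jh\le0$, and the points $x^\circ+th$, for small $t>0$, would contradict the definition of $J$.

We use the following standard distance formula; cf. [7, Lemma 1].

**Lemma 3.** *If the system $Dg+d\le0$ is consistent, then*

$$\min\{\|g\|\mid Dg+d\le0\}=\sup\{\lambda'd\mid\lambda\ge0,\ \|D'\lambda\|_*\le1\}.$$

The next lemma is the only place where the proof of Theorem 1 uses splitting.

**Lemma 4.** *Let $\mathcal B$ split, and let $G\in\mathbb R^{p\times m}$, $y\in\mathbb R^m$, $z\in\mathbb R^p$. Suppose that*

$$f(\Delta):=y'\Delta(\mathrm{Id}-G\Delta)^{-1}z\le0$$

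*for all small $\Delta\in\mathcal B$. Then $y'E_1GE_2\cdots GE_rz=0$ for all $r\ge1$ and $E_1,\dots,E_r\in\mathcal B$.*

**Proof.** We work in an open ball of $\mathcal B$ around $0$ on which $f$ is defined and nonpositive. Let $Z$ be the zero set of $f$ in this ball, so that $0\in Z$. Put

$$y_\Delta':=y'(\mathrm{Id}-\Delta G)^{-1},\qquad z_\Delta:=(\mathrm{Id}-G\Delta)^{-1}z,\qquad G_\Delta:=(\mathrm{Id}-G\Delta)^{-1}G,$$

$$T_r(\Delta;E_1,\dots,E_r):=y_\Delta'E_1G_\Delta E_2\cdots G_\Delta E_rz_\Delta .$$

The derivatives of $y_\Delta'$, $z_\Delta$ and $G_\Delta$ in a direction $E$ are $y_\Delta'EG_\Delta$, $G_\Delta Ez_\Delta$ and $G_\Delta EG_\Delta$. Consequently, $\partial_Ef(\Delta)=T_1(\Delta;E)$ and

$$\partial_ET_r(\Delta;E_1,\dots,E_r)=\sum_{i=0}^rT_{r+1}(\Delta;E_1,\dots,E_i,E,E_{i+1},\dots,E_r). \tag{7}$$

We prove by induction that every $T_r$ vanishes on all of $Z$. The assertion is the case $\Delta=0$.

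Points of $Z$ are local maximizers of $f$, so $T_1$ vanishes on $Z$. Assume that $T_r$ vanishes on $Z$, and fix $\Delta\in Z$.

*Step 1: the sum in (7) is zero for every $E\in\mathcal B$.* If $y_\Delta'E=0$, then $y_\Delta'(\mathrm{Id}-(\Delta+tE)G)=y'$, so $y_{\Delta+tE}=y_\Delta$ for small $t$. Likewise, $Ez_\Delta=0$ gives $z_{\Delta+tE}=z_\Delta$. In either case

$$\frac{d}{dt}f(\Delta+tE)=y_{\Delta+tE}'Ez_{\Delta+tE}=0 .$$

Thus $\Delta+tE\in Z$ for small $t$, and (7) is zero by the induction hypothesis. Since $y_\Delta'\mathcal Bz_\Delta=\{0\}$, condition (2) says that these two kinds of directions span $\mathcal B$. Step 1 follows by linearity in $E$.

*Step 2: the term with $i=0$ is zero.* Fix $E,E_1,\dots,E_r\in\mathcal B$ and put $\zeta:=G_\Delta E_2\cdots G_\Delta E_rz_\Delta$, with $\zeta:=z_\Delta$ if $r=1$. The induction hypothesis gives $y_\Delta'\mathcal B\zeta=\{0\}$. By (2), there is $\tilde E_1\in\mathcal B$ with

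$$y_\Delta'\tilde E_1=0,\qquad \tilde E_1\zeta=E_1\zeta .$$

Apply Step 1 with $\tilde E_1$ in place of $E_1$. All terms with $i\ge1$ begin with the factor $y_\Delta'\tilde E_1=0$. Therefore

$$0=y_\Delta'EG_\Delta\tilde E_1\zeta=y_\Delta'EG_\Delta E_1\zeta=T_{r+1}(\Delta;E,E_1,\dots,E_r).\qquad\square$$

## 3. Lipschitz moduli under splitting structures

The analysis revolves around the following condition on the nominal data.

**(S)** There is a subspace $M\supset\ker A_J$ of $\mathbb R^n$ such that $U_J\Delta(\bar z+Vh)\in A_JM$ for all $\Delta\in\mathcal B$ and $h\in M$.

To test it, let $A_J^+$ be the Moore–Penrose inverse of $A_J$ and put

$$L:=\ker A_J,\qquad H:=-A_J^+U_J,\qquad G:=VH,$$

$$W:=\operatorname{span}\{E_1GE_2\cdots GE_r(\bar z+V\ell)\mid r\ge1,\ E_i\in\mathcal B,\ \ell\in L\}.$$

Consider the inclusion

$$U_JW\subset\operatorname{range}A_J. \tag{8}$$

It implies (S) with $M=L+HW$. Indeed, for $h=\ell+Hw$ with $\ell\in L$ and $w\in W$, we have $\Delta(\bar z+Vh)=\Delta(\bar z+V\ell)+\Delta Gw\in W$. Moreover, (8) gives $U_Jw=-A_JHw\in A_JM$ for every $w\in W$.

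**Proposition 1.** *Let $\mathcal B$ split. Suppose that $\mathcal F$ is lsc at $(0,x)$ for all $x$ in a set $X\subset\mathcal F(0)$ with $\operatorname{aff}X=\operatorname{aff}\mathcal F(0)$. Then (8) holds.*

**Proof.** We may assume $J\ne\emptyset$. Let $\Pi:=\mathrm{Id}-A_J^+A_J$ be the orthogonal projector onto $L$. Take any $\lambda>0$ with $A_J'\lambda=0$, and put $y:=U_J'\lambda$.

For $\bar x+h\in\mathcal F(\Delta)$, write

$$w:=\Delta(\bar z+Vh),\qquad s:=-(A_Jh+U_Jw)\ge0.$$

Then $y'w=-\lambda's$ and $h=\Pi h+Hw-A_J^+s$. For small $\Delta$, substituting the latter identity into the definition of $w$ gives

$$w=\Delta(\mathrm{Id}-G\Delta)^{-1}(\bar z+V\Pi h-VA_J^+s).$$

Hence

$$y'\Delta(\mathrm{Id}-G\Delta)^{-1}(\bar z+V\Pi h)=-\lambda's+y'\Delta(\mathrm{Id}-G\Delta)^{-1}VA_J^+s\le0. \tag{9}$$

Because $\lambda>0$ and $s\ge0$, the inequality holds on a neighborhood of $\Delta=0$ that does not depend on $h$.

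Choose affinely independent points $x_0,\dots,x_k\in X$, where $k=\dim L$. There are $x_i(\Delta)\in\mathcal F(\Delta)$ tending to $x_i$ as $\Delta\to0$, and then $\Pi(x_i(\Delta)-\bar x)\to x_i-\bar x$ within $L$. Let $\ell$ lie in the relative interior of the simplex with vertices $x_i-\bar x$. For small $\Delta$, it is a convex combination of the points $\Pi(x_i(\Delta)-\bar x)$. Thus (9) yields

$$y'\Delta(\mathrm{Id}-G\Delta)^{-1}(\bar z+V\ell)\le0$$

for all small $\Delta$. By Lemma 4,

$$\lambda'U_JE_1GE_2\cdots GE_r(\bar z+V\ell)=0$$

for all $r\geq1$ and $E_i\in\mathcal B$. This expression is affine in $\ell$ and linear in $\lambda$. By (6), the admitted $\ell$ and $\lambda$ fill nonempty relatively open subsets of $L$ and $\ker A_J'$. The identity therefore holds on all of $L$ and $\ker A_J'$, which is (8). □

The converse direction needs no assumption on $\mathcal B$. Its qualitative part is close to the constant rank results of [8,9]. We give a direct proof, which also yields the moduli. Define

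$$\kappa:=\sup\{\lambda'U_I\Delta\bar z\mid \Delta\in\mathcal B,\ \|\Delta\|\le1,\ \lambda\in\mathbb R_+^I,\ \|A_I'\lambda\|_*\le1\}. \tag{10}$$

**Proposition 2.** *If (S) holds, then (1) has a uniform error bound at $(0,\bar x)$, and the three moduli in (3) equal $\kappa<\infty$.*

**Proof.** The letter $C$ denotes constants depending only on the system and $\bar x$. Put

$$\rho(\Delta,h):=A_Ih+U_I\Delta(\bar z+Vh).$$

For small $(\Delta,h)$, the point $\bar x+h$ belongs to $\mathcal F(\Delta)$ if and only if $\rho(\Delta,h)\le0$. Let

$$\mathcal E:=\{d\in\mathbb R^I\mid d_J\in A_JM\}.$$

By (S), this subspace contains $U_I\Delta\bar z$, $U_I\Delta Vh$ and $\rho(\Delta,h)$ for all $\Delta\in\mathcal B$ and $h\in M$.

*Step 1: corrections inside $M$.* For $d\in\mathcal E$, the system $A_Ig+d\le0$ is consistent: solve $A_Jg=-d_J$ and add a large multiple of $x^\circ-\bar x$. By (6), each of its solutions satisfies $A_Jg=-d_J$. It therefore lies in $M$, since $M\supset\ker A_J$. The function

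$$\varphi(d):=\min\{\|g\|\mid A_Ig+d\le0\}$$

is finite and sublinear on $\mathcal E$, so $\varphi(d)\le C\|d\|$. By Lemma 3,

$$\kappa=\max_{\|\Delta\|\le1}\varphi(U_I\Delta\bar z)<\infty .$$

Let $g_0$ attain $\varphi(d)$ and, recursively, let $g_{i+1}$ attain $\varphi(U_I\Delta Vg_i)$. All $g_i$ lie in $M$, and $\|g_{i+1}\|\le C\|\Delta\|\|g_i\|$. For small $\Delta$ we may sum the defining inequalities. The vector $g:=\sum_ig_i$ then satisfies

$$(A_I+U_I\Delta V)g+d\le0,\qquad \|g\|\le\frac{\varphi(d)}{1-C\|\Delta\|}. \tag{11}$$

*Step 2: almost feasible points are close to $\bar x+M$.* Given $h$, write $h=v+e$ with $v\in M$ and $\|e\|=d(h,M)$. Put $\delta:=\|[\rho(\Delta,h)]_+\|_\infty$. We have

$$\rho_J(\Delta,h)\in A_JM+A_Je+U_J\Delta Ve. \tag{12}$$

Multiplying by $\lambda^\circ$ gives $(\lambda^\circ)'\rho_J(\Delta,h)=(\lambda^\circ)'U_J\Delta Ve$. Since $\lambda^\circ>0$ and all entries of $\rho_J(\Delta,h)$ are at most $\delta$,

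$$\|\rho_J(\Delta,h)\|\le C(\delta+\|\Delta\|\|e\|).$$

The matrix $A_J$ induces an injective map $\mathbb R^n/M\to\mathbb R^J/A_JM$. Thus (12) also gives

$$\|e\|=d(e,M)\le C(\|\rho_J(\Delta,h)\|+\|\Delta\|\|e\|).$$

For small $\Delta$, the two estimates combine to

$$\|e\|+\|\rho_J(\Delta,h)\|\le C\delta. \tag{13}$$

*Step 3: the error bound.* Define $d\in\mathcal E$ by $d_J:=\rho_J(\Delta,v)$ and $d_i:=[\rho_i(\Delta,v)]_+$ for $i\in I\setminus J$. Then $d\ge\rho(\Delta,v)$, and $\|d\|\le C\delta$ by (13). The vector $g$ from (11) satisfies $\rho(\Delta,v+g)\le0$ and $\|v+g-h\|\le C\delta$. For small $(\Delta,h)$ this is the uniform error bound.

*Step 4: the moduli.* Let $\bar x+h\in\mathcal F(\Delta^1)$, with $\Delta^1,\Delta^2,h$ small. By (13), $h\in M$. Apply (11) with $\Delta=\Delta^2$ and $d=U_I(\Delta^2-\Delta^1)(\bar z+Vh)\in\mathcal E$. We obtain $\rho(\Delta^2,h+g)\le\rho(\Delta^1,h)\le0$ and

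$$\|g\|\le\frac{\kappa+C\|h\|}{1-C\|\Delta^2\|}\,\|\Delta^2-\Delta^1\|.$$

Hence $\operatorname{lip}\mathcal F(0,\bar x)\le\kappa$.

Conversely, fix $\Delta$ with $\|\Delta\|=1$. For small $t>0$, let $\bar x+tg_t$ be a point of $\mathcal F(t\Delta)$ nearest to $\bar x$. The vectors $g_t$ are bounded by the estimate just proved, and they satisfy $A_Ig_t+U_I\Delta(\bar z+tVg_t)\le0$. Any cluster point as $t\downarrow0$ solves $A_Ig+U_I\Delta\bar z\le0$. Therefore $\operatorname{liplsc}\mathcal F(0,\bar x)\ge\varphi(U_I\Delta\bar z)$. Maximizing over $\Delta$ and using (3) completes the proof. □

**Theorem 1.** *Let the structure $\mathcal B$ of (1) split, and let $\bar x\in\mathcal F(0)$. The following statements are equivalent:*

*(i) $\mathcal F$ is lsc at $(0,x)$ for all $x$ in a subset of $\mathcal F(0)$ with the same affine hull as $\mathcal F(0)$;*

*(ii) $\mathcal F$ is Lipschitz-lsc\* at $(0,\bar x)$;*

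*(iii) $\mathcal F$ has the Aubin property at $(0,\bar x)$;*

*(iv) system (1) has a uniform error bound at $(0,\bar x)$;*

*(v) condition (S) holds;*

*(vi) inclusion (8) holds;*

*(vii) $\operatorname{rank}\,[A_J+U_J\Delta V\mid b_J-U_J\Delta c]=\operatorname{rank}A_J$ for all small $\Delta\in\mathcal B$.*

*If they hold, then, with $\kappa$ given by (10),*

$$\operatorname{liplsc}\mathcal F(0,\bar x)=\operatorname{liplsc}^*\mathcal F(0,\bar x)=\operatorname{lip}\mathcal F(0,\bar x)=\kappa .$$

**Proof.** Propositions 1 and 2 and the observation after (8) give (i) ⇒ (vi) ⇒ (v) ⇒ (iv), as well as the formula. The implications (iv) ⇒ (iii) ⇒ (ii) ⇒ (i) follow from the definitions.

Assume (v). The linear map $(h,t)\mapsto A_Jh+U_J\Delta(t\bar z+Vh)$ sends $M\times\mathbb R$ into $A_JM$, a space of dimension $\dim M-\dim L$. Its kernel thus has dimension at least $\dim L+1$, and its rank is at most $\operatorname{rank}A_J$. Since $A_J\bar x=b_J$, its matrix is column equivalent to the one in (vii). Lower semicontinuity of the rank now gives (vii).

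Assume (vii), and write $A(\Delta)$ and $b(\Delta)$ for the two blocks occurring there. For small $\Delta$, the matrix $A(\Delta)$ has constant rank and $b(\Delta)$ lies in its range. In particular, $A(\Delta)^+$ is continuous at $0$. For $x$ in the relative interior of $\mathcal F(0)$, the points

$$x-A(\Delta)^+\big(A(\Delta)x-b(\Delta)\big)$$

tend to $x$ and satisfy the rows in $J$ with equality. They belong to $\mathcal F(\Delta)$ for small $\Delta$, which proves (i). □

Statement (i) does not involve $\bar x$. So the listed properties hold at all points of $\mathcal F(0)$ or at none, and they are equivalent to lower semicontinuity of $\mathcal F$ at $0$ in the sense of Berge.

With the structures and norms of [6], maximizing $\lambda'U_I\Delta\bar z$ over $\|\Delta\|\le1$ gives $\sum_i\lambda_i$ times $\|\bar x\|+1$, $1$ or $\|\bar x\|$. Thus (10) reduces to the formulae found there for finite systems.

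**Corollary 1.** *Let $\mathcal B$ split, and let $\mathcal F(0)$ be nonempty and bounded. If $\mathcal F$ is continuous at $0$ in the Hausdorff distance, then it is Lipschitz in that distance on a neighborhood of $0$.*

**Proof.** By Theorem 1, the Aubin property holds at every point of the compact set $\mathcal F(0)$. Finitely many of the corresponding open neighborhoods cover $\mathcal F(0)$. By continuity, they also cover $\mathcal F(\Delta)$ for small $\Delta$. □

## 4. Lipschitz moduli under non-splitting structures

Suppose that $\mathcal B$ does not split. Fix vectors as in (4) and a matrix $D\in\mathcal B$ with $\beta(D)=1$. For a block $\Delta_j\in\mathcal B$, write $\beta_j:=\beta(\Delta_j)$ and $\gamma_j:=\gamma(\Delta_j)$. For scalars $s,u$ we have

$$y_1'\Delta_j(sz_1+uz_2)=\beta_js,\qquad y_2'\Delta_j(sz_1+uz_2)=\gamma_js+\beta_ju. \tag{14}$$

Thus, for each block, we may choose affine functions $s,u$ of the unknowns and use the two expressions (14) in linear constraints. The result is a system over $\mathcal B$, with equations read as pairs of inequalities.

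**Theorem 2.** *Suppose that $\mathcal B$ does not split.*

*(i) There is a system with structure $\mathcal B^2$ that is Lipschitz-lsc\* at $(0,0)$ and does not have the Aubin property there.*

*(ii) There are systems with structure $\mathcal B^2$ that have the Aubin property at $(0,0)$, for which $\operatorname{liplsc}^*\mathcal F(0,0)$ stays bounded while $\operatorname{lip}\mathcal F(0,0)$ is arbitrarily large.*

**Proof.** Denote the blocks by $\Delta_0,\Delta_1$. Both constructions contain the equation $\tau=\gamma_0\tau+\beta_0$. For small $\Delta$ it determines $\tau=\beta_0/(1-\gamma_0)$, and then $\beta_0\tau\ge0$.

(i) In the unknowns $(\tau,\xi)$, consider

$$\tau=\gamma_0\tau+\beta_0,\qquad 0\le\xi\le\beta_0\tau,\qquad \beta_1\xi\ge0 .$$

Here $\mathcal F(0)=\{0\}$ and $(\tau,0)\in\mathcal F(\Delta)$, so $\mathcal F$ is Lipschitz-lsc\* at $(0,0)$. For small $t>0$, the set $\mathcal F(tD,0)$ contains the point $(\tau,t\tau)$, which tends to $0$ with $t$ and has a positive second coordinate. On $\mathcal F(tD,-\delta D)$, however, $\xi=0$ for every $\delta>0$. Letting $\delta\downarrow0$ shows that the Aubin property fails.

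(ii) Fix $K\ge1$. In the unknowns $(\tau,\eta,\xi)$, consider

$$\tau=\gamma_0\tau+\beta_0,\qquad \xi=\gamma_1\xi+\beta_1(\eta/K+\tau),\qquad \eta\ge0,\qquad \beta_0\tau+\beta_1\xi\ge0 .$$

Put $\chi:=\beta_1/(1-\gamma_1)$ and $\omega:=\beta_1\chi/(1-\gamma_0)\ge0$. The second equation gives $\xi=\chi(\eta/K+\tau)$, and the last inequality becomes $\tau^2+\omega(\eta/K+\tau)\ge0$. Therefore

$$\mathcal F(\Delta)=\{(\tau,\eta,\chi(\eta/K+\tau))\mid\eta\ge K\psi(\tau,\omega)\},$$

where $\psi(\tau,\omega):=[-\tau-\tau^2/\omega]_+$ for $\omega>0$ and $\psi(\tau,0):=0$.

We have $0\le\psi\le\omega/4$. The function $\psi$ vanishes unless $-\omega<\tau<0$, and in that region both partial derivatives are bounded by $1$. So $\psi$ is Lipschitz. As $\tau,\chi,\omega$ are smooth in $\Delta$, the Aubin property follows.

Given $(0,\eta,0)\in\mathcal F(0)$, take the point of $\mathcal F(\Delta)$ with second coordinate $\max\{\eta,K\psi\}$. Since $\omega=O(\|\Delta\|^2)$ and $\chi=O(\|\Delta\|)$, the two points differ by $(\tau,0,0)+o(\|\Delta\|)$ as $(\Delta,\eta)\to0$. Hence $\operatorname{liplsc}^*\mathcal F(0,0)$ has a bound independent of $K$.

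Finally, $0\in\mathcal F(0,tD)$ for small $t>0$. At the parameter $(-\delta D,tD)$, with $t$ fixed and $\delta\downarrow0$, we have $\psi=\delta+O(\delta^2)$. Thus $\operatorname{lip}\mathcal F(0,0)\ge c_0K$, where $c_0>0$ depends only on $D$ and the norms. □

Theorems 1 and 2, together with Lemma 2, give the classification.

**Corollary 2.** *For a nonzero linear space $\mathcal B$ of real matrices, the following statements are equivalent:*

*(a) $\mathcal B$ splits;*

*(b) for every system over $\mathcal B$ and every $\bar x\in\mathcal F(0)$, Lipschitz-lsc\* at $(0,\bar x)$ implies the Aubin property there;*

*(c) for every system over $\mathcal B$ with the Aubin property at $(0,\bar x)$, the three moduli in (3) coincide.*

## 5. The complexity of the stability properties

Input data now belong to a fixed real algebraic number field $\mathbb K$, for instance $\mathbb Q$. Linear programs over $\mathbb K$ are solvable in polynomial time [1]. We assume that $\mathcal B$ has a basis over $\mathbb K$. If $\mathcal B$ does not split, we also assume that the vectors in (4) can be chosen over $\mathbb K$. A finite extension of $\mathbb K$ always achieves this, because the real algebraic numbers form a real closed field.

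**Theorem 3.** *Consider the problem of deciding any one of the properties (i)–(iv) of Theorem 1, given a system over $\mathcal B$ and a point $\bar x\in\mathcal F(0)$.*

*(a) If $\mathcal B$ splits, the problem is solvable in polynomial time. This remains true if a basis of a splitting space is part of the input.*

*(b) For every fixed $\mathcal B$ that does not split, the problem is coNP-hard.*

**Proof.** (a) We test (8), as in [13, Lemma 10]. Linear programming gives $J$, and linear algebra gives $L$ and $G$. Let $E$ range over a basis of the structure of the system. The space $W$ is the smallest subspace that contains all $E\bar z$ and $EVL$ and is invariant under all $EG$.

Start with a maximal independent family among the vectors $E\bar z$ and $EV\ell$, with $\ell$ in a basis of $L$. Apply the matrices $EG$ repeatedly, retaining a vector only when it increases the dimension. The number of rounds is at most the ambient dimension. Each retained vector is a product of polynomially many matrices of polynomial size with an initial vector. Thus all bit lengths remain polynomial.

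(b) We encode the nonnegativity of a family of quadratic forms indexed by a polytope. Problems of this kind are a known source of hardness [3].

Let $B\in\{0,1\}^{k\times N}$ have three ones in each row and no zero column, and put

$$\Theta:=\{\theta\ge0\mid B\theta=\mathbf 1\}\subset[0,1]^N .$$

This polytope contains $\frac13\mathbf 1$. Deciding whether it contains a $0/1$ vector is the NP-complete positive one-in-three satisfiability problem [21]. If it contains none, then every $\theta\in\Theta$ has a coordinate in $[\frac14,\frac34]$, since otherwise rounding would produce one.

For $\xi=(\xi_0,\dots,\xi_N)$ define

$$s_0(\xi):=(N-\tfrac14)\xi_0-4\sum_{j=1}^N\xi_j,\qquad s_j(\xi):=\xi_j+2\xi_0\quad(1\le j\le N).$$

For $\theta\in\Theta$ put $d_0:=1$ and $d_j:=1+3\theta_j$. Completing squares gives

$$q_\theta(\xi):=\sum_{j=0}^Nd_j\xi_js_j(\xi)=\sum_{j=1}^Nd_j\Big(\xi_j+\frac{d_j-2}{d_j}\xi_0\Big)^2+\Big(\sum_{j=1}^N\frac{9\theta_j(1-\theta_j)}{1+3\theta_j}-\frac14\Big)\xi_0^2 .$$

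If $\theta$ is a $0/1$ vector, then $q_\theta$ takes a negative value. If $\Theta$ contains no such vector, the last coefficient is at least $\frac{27}{64}-\frac14>0$ throughout $\Theta$. In that case the forms $q_\theta$ are uniformly positive definite, by compactness.

Take blocks $\Delta_0,\dots,\Delta_N$ and abbreviate $w_j:=\beta_js_j(\xi)$. By (14), the following is a system over $\mathcal B$ in the unknowns $(\xi,\mu)\in\mathbb R^{N+1}\times\mathbb R^k$:

$$\xi_j=\gamma_js_j(\xi)+\beta_j\quad(0\le j\le N), \tag{15}$$

$$(B'\mu)_j\le3w_j\quad(1\le j\le N),\qquad \mathbf 1'\mu+\sum_{j=0}^Nw_j\ge0. \tag{16}$$

It can be constructed in polynomial time, and $0\in\mathcal F(0)$. For small $\Delta$, (15) has a unique solution $\xi(\Delta)$. By linear programming duality, (16) is solvable in $\mu$ if and only if

$$\sum_{j=0}^Nd_jw_j\ge0\qquad\forall\theta\in\Theta. \tag{17}$$

Suppose that $\Theta$ contains a $0/1$ vector $\theta$. Choose $\xi^\circ$ with $q_\theta(\xi^\circ)<0$ and put $\Delta_j:=t\xi_j^\circ D$. Then $\xi(\Delta)=t\xi^\circ+O(t^2)$, and the sum in (17) equals $t^2q_\theta(\xi^\circ)+O(t^3)$. Thus $\mathcal F(\Delta)=\emptyset$ for small $t>0$, and all four properties fail.

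Suppose that $\Theta$ contains no $0/1$ vector. At $\xi=\xi(\Delta)$, (15) gives

$$\sum_{j=0}^Nd_jw_j=q_\theta(\xi)-\sum_{j=0}^Nd_j\gamma_js_j(\xi)^2\ge0$$

for all $\theta\in\Theta$ and all small $\Delta$. So (16) is consistent at $\xi(\Delta)$.

Now let $(\xi,\mu)$ violate (15)–(16) by at most $\delta$. Then $\|\xi-\xi(\Delta)\|\le C\delta$, and $\mu$ violates (16), evaluated at $\xi(\Delta)$, by at most $C\delta$. The coefficient matrix of $\mu$ is fixed. Hoffman's bound [12] therefore provides a solution within distance $C'\delta$, with $C'$ independent of small $\Delta$. Hence the uniform error bound holds at $(0,0)$, and it implies the other three properties. □

## 6. Lipschitz lower semicontinuity without the star

Theorem 3(a) does not cover Lipschitz-lsc at a single point. It cannot be extended to that property unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** *For systems with rational data over the splitting space $\mathcal T$ of Example 2, deciding Lipschitz-lsc at a given point is coNP-hard.*

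**Proof.** Let a graph on $N$ vertices have adjacency matrix $R$ and stability number $\nu$. By the Motzkin–Straus theorem [18], the minimum of $\lambda'(\mathrm{Id}+R)\lambda$ over the standard simplex is $1/\nu$. For an integer $r\ge1$, put

$$Q:=(2r-1)(\mathrm{Id}+R)-2\cdot\mathbf 1\mathbf 1'.$$

The minimum of $\lambda'Q\lambda$ over the simplex is positive if $\nu<r$ and negative otherwise.

Take blocks $\Delta_1,\dots,\Delta_N\in\mathcal T$, with entries $\alpha_j,\beta_j,\gamma_j$ as in (5). In the unknowns $s,\xi\in\mathbb R^N$, put $v^j:=\Delta_j(s_j,\xi_j,1)'$ and $\sigma:=\sum_js_j$. Consider the system

$$s,\xi\ge0,\qquad \sigma+\sum_jv_2^j\ge0,\qquad v_1^j\ge0,\quad v_3^j\le\sigma+(Q\xi)_j\quad(1\le j\le N). \tag{18}$$

We show that it is Lipschitz-lsc at $(0,0)$ exactly when $\nu<r$.

Let $\nu<r$. Let $\varepsilon$ be the largest absolute value of an entry of $\Delta$, assumed small and at most $\frac12$. If some $\alpha_j\ge0$, then $s=2\varepsilon e_j$, $\xi=0$ solves (18). Indeed, $\sum_iv_2^i\ge-2\varepsilon^2$ and $v_3^i\le\varepsilon+2\varepsilon^2\le\sigma$ for all $i$.

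If all $\alpha_j<0$, put $s=0$ and $\tilde Q:=Q-\operatorname{diag}(\gamma)$. For small $\varepsilon$ we have $\xi'\tilde Q\xi\ge c_0\|\xi\|_2^2$ on $\mathbb R_+^N$, with a fixed $c_0>0$. So $\frac12\xi'\tilde Q\xi-\beta'\xi$ has a minimizer $\xi$ over $\mathbb R_+^N$. The optimality conditions give

$$\tilde Q\xi\ge\beta,\qquad \beta'\xi=\xi'\tilde Q\xi\ge c_0\|\xi\|_2^2 .$$

Since $v_2^j=\beta_j\xi_j$ and $v_3^j\le\beta_j+\gamma_j\xi_j$, the point $(0,\xi)$ solves (18), and $\|\xi\|_2\le\|\beta\|_2/c_0$. In both cases there is a solution of norm $O(\varepsilon)$.

Let $\nu\ge r$, and choose $\lambda$ in the simplex with $\lambda'Q\lambda<0$. Take $\alpha_j=-t^2$ and $\beta=-tQ\lambda$, with $t>0$ and all off-diagonal entries zero. The inequalities $v_1^j\ge0$ force $s=0$. The inequality involving the $v_2^j$ then gives $\lambda'Q\xi\le0$. Those involving the $v_3^j$ give

$$\lambda'Q\xi\ge-t\lambda'Q\lambda-t^2>0$$

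for small $t$. Thus (18) is inconsistent for arbitrarily small $\Delta$. □

## 7. Conclusions

The table summarizes the results for finite systems over a fixed space $\mathcal B$. Complexity is understood as in Section 5.

| | $\mathcal B$ splits | $\mathcal B$ does not split |
|---|---|---|
| Lipschitz-lsc\* implies the Aubin property | Always | Fails with two blocks |
| The three moduli agree under the Aubin property | Always, with value (10) | Fails with two blocks |
| Deciding Berge lower semicontinuity, Lipschitz-lsc\*, the Aubin property or the uniform error bound | Polynomial time | coNP-hard |

Two limits of the classification should be noted.

- It does not classify Lipschitz-lsc without the star. By Theorem 4, that weaker property can be coNP-hard on a class of systems for which Lipschitz-lsc\* is decidable in polynomial time.
- It requires finitely many inequalities. The semi-infinite system $\{4t^3x-3t^4\le\Delta x,\ t\in[-1,1]\}$ has the splitting structure $\mathbb R^{1\times1}$. For small $\Delta$, its solution set is the segment between $0$ and $\Delta^{1/3}$. It is Lipschitz-lsc\* at $(0,0)$ but does not have the Aubin property there.
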